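# One-pass parity learning from polynomially many samples has memory threshold n²/4 bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian elimination recovers $x\in\mathbb F_2^n$ from a stream of random linear equations using $n^2/4+O(n)$ bits. We prove that this is asymptotically optimal among all classical one-pass learners that read at most $2^{o(n^{1/3})}$ equations. In that range, and with at least $3n$ equations, the most information about a uniform $x$ that $\mu n^2$ bits can retain is $(1-\sqrt{1-4\mu}+o(1))\,n/2$ for fixed $\mu<1/4$. We prove two further results for exponentially many equations. Learners whose states are linear systems have threshold $(1-\tau)^2n^2/4$ at $2^{\tau n}$ samples, for $0<\tau<1$. General one-pass learners with $\mu n^2$ bits or qubits need $2^{\Omega(n)}$ samples when $\mu<1/6$.

**Contents**

1. Introduction
2. Exact equations and finite memory
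3. Evasive subspaces
4. Fourier comparison with a subspace process
5. Positive domination by subspace measures
6. Exponentially many samples and quantum memory

## 1 Introduction

A system of $k$ generic equations in $n$ binary unknowns occupies about $k(n-k)$ bits in echelon form. Elimination therefore meets a bottleneck of $n^2/4$ bits halfway to the solution. A streaming learner could try to avoid it by selecting samples, combining equations, or storing nonlinear summaries. This paper shows that, with polynomially many samples, no classical strategy lowers the leading term.

The starting point is the manuscript [1], which bounds what a finite state retains from noiseless Gaussian equations, up to constant factors. We ask the same question over $\mathbb F_2$ and determine the answer to leading order. For $0<\mu<1/4$, let
$$\rho(\mu)=\frac{1-\sqrt{1-4\mu}}2$$
be the smaller root of $\rho(1-\rho)=\mu$. Theorem 2.1 states that a classical one-pass learner with $\mu n^2$ bits and $2^{o(n^{1/3})}$ samples cannot confine the signal to a list of size $2^{(1-\alpha)n}$, for fixed $\alpha>\rho(\mu)$, except with negligible probability. Partial elimination attains the exponent $\rho(\mu)$.

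The retainable fraction of the signal thus approaches one half as $\mu$ rises to $1/4$, and then jumps to one. Below the threshold, in the same sample range, the learner cannot even distinguish the labels from random bits (Corollary 2.2).

The sample range is a limitation of the proof. For exponentially many samples we find the threshold only for learners that store linear systems (Theorem 2.3). For general learners in that range, and for quantum memory, we obtain $1/6$ in place of $1/4$ (Theorem 2.4). We do not close these gaps.

### 1.1 Memory thresholds and earlier methods

Steinhardt, Valiant, and Wager conjectured that parity learning needs $n^2/4$ bits or $2^{n/4}$ samples [12, Conjecture 1.1]. Raz proved that $\mu n^2$ bits force exponentially many samples when $\mu<1/20$ [10, Theorem 1]. He also observed that the two conjectured constants cannot hold together, since about $9n^2/64$ bits suffice with $2^{n/4}$ samples [10, Remark 1.1].

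Theorem 2.1 establishes the conjectured memory constant in the smaller sample range. Theorem 2.3 shows that $9/64$ is exact for Raz's affine branching programs. A result for subspace learners is announced in [12], without a formal statement or proof, as noted in [10].

Later work extended the quadratic bound to extractor matrices [4], constantly many passes [7], and classical memory with a small linear number of qubits [6]. Hamoudi recently proved it for $n^2/10$ qubits and exponentially many samples, by comparing the learner with a hidden system of equations [5]. That is the largest earlier constant known to us, for either kind of memory.

Several ideas come from earlier work.

- Annotating states with subspaces is due to Raz, and Lemma 3.2 is a variant of his greedy grouping [10].
- Dominating the joint law of signal and state by a positive mixture of uniform measures follows the cap argument of [1, Section 4].
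- Multiple copies of the signal appear in the moment calculations of [1, 11]. Our copies share one sample stream, which makes their joint law invariant under changes of basis.
- Distinguishing subspace sources with bounded memory is studied in [3].
- The interpolation in Lemma 3.1 is the polynomial method, as used by Dvir [2].
- Choosing a good conditioning depth by a telescoping sum follows the pinning arguments of [8, 9].

### 1.2 How the arguments work

The first estimate concerns a learner that stores a subspace of equations. A single polynomial of degree about $2^{M/r}$ lies in the ideals of all $2^M$ possible $r$-dimensional states. Discarding equations cannot bring this polynomial into the current ideal. A fresh equation does so only when it is one of the polynomial's few linear factors modulo that ideal. Hence dimension $r$ is out of reach unless $M$ is about $r(n-r)$.

A general posterior may not be close to a mixture of few subspace measures that such a process can follow. For instance, a split quadric in $2r$ variables carries about one bit, yet contains about $2^{r^2/2}$ maximal subspaces. We therefore first match only the Fourier coefficients of the posterior with those of a subspace process. This comparison loses nothing in the leading constant, but it requires a list bound up to the current time.

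We then run the learner on samples consistent with several signals at once. After conditioning on a suitable number of them, the posterior is controlled by its convolution with itself. Convolution converts the Fourier comparison into an inequality between positive measures. The dominating measure is a valid start for another run, so the horizon doubles.

| Estimate | Guarantee | Cost |
|---|---|---|
| Evasion (Section 3) | A stored subspace avoids any family well below $2^{r(n-r)}$ in size | Linear in the number of samples |
| Fourier comparison (Section 4) | A subspace process predicts all linear biases | Additive error at each sample |
| Positive domination (Section 5) | The joint law lies below a multiple of a subspace mixture, up to small mass | $3i$ dimensions and a factor $\mathrm{poly}(n)\,2^{O(n/i)}$ per doubling |

Section 2 states the results and gives the matching algorithm. Sections 3–5 prove the main theorem. Section 6 combines evasion with an operator moment estimate.

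## 2 Exact equations and finite memory

### 2.1 Subspaces and Fourier norms

Write $\mathbb F=\mathbb F_2$ and $N=n+1$. Logarithms have base two. For a subspace $U\le\mathbb F^N$, let $\sigma_U$ be uniform probability on $U^\perp$. For a real function $d$ on $\mathbb F^N$, put
$$\widehat d(\xi)=\sum_s d(s)(-1)^{\xi\cdot s},\qquad \|d\|_*=\max_\xi|\widehat d(\xi)|.$$
The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ use counting measure. Then $\widehat{\sigma_U}=\mathbf 1_U$ and $\|d\|_*\le\|d\|_1$. Parseval's identity gives $\sum_\xi\widehat d(\xi)^2=2^N\|d\|_2^2$ and
$$\Big|\sum_{s,s'}\phi(s)\psi(s')d(s+s')\Big|\le\|d\|_*\|\phi\|_2\|\psi\|_2. \tag{1}$$

### 2.2 The finite-state experiment

The signal $x$ is uniform on $\mathbb F^n$. A sample consists of an independent uniform vector of $\mathbb F^n$ and its inner product with $x$, called its label. Equivalently, a sample is a uniform vector $a\in S^\perp\subset\mathbb F^N$, where $S=(x,1)$.

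A learner with $M$ bits has at most $2^M$ states at each time. Its initial state is independent of the signal and samples. On reading sample number $t$, it moves according to an arbitrary probability kernel $\Phi_t(v'\mid v,a)$. Its output depends on the final state $V_T$ and fresh randomness.

Our bounds are uniform in the kernels, so a shared random seed can be handled by conditioning. Early stopping is covered by retaining the stopping index, which costs $O(\log T)=o(n^2)$ bits.

**Theorem 2.1 (List bound below the threshold).** Fix $0<\mu<1/4$ and $\rho(\mu)<\alpha\le1$. There is $c_0>0$ such that the following holds for all large $n$. Suppose $M\le\mu n^2$ and $2\le T\le2^{c_0n^{1/3}}$. For every learner and all sets $A(v)\subset\mathbb F^n$ with $|A(v)|\le2^{(1-\alpha)n}$,
$$\mathbb P\{x\in A(V_T)\}\le2^{-c_0n/\log T}.$$
In particular, this bounds the probability of recovering $x$.

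**Corollary 2.2 (Retained information).** Suppose $T=T(n)\ge3n$ and $\log T=o(n^{1/3})$. Taking the supremum over learners with at most $\mu n^2$ bits,
$$\lim_{n\to\infty}\frac1n\sup I(x;V_T)=\begin{cases}\rho(\mu),&0<\mu<1/4,\\ 1,&\mu>1/4.\end{cases}$$
For $\mu<1/4$, the law of $V_T$ is within $2^{-\Omega(n/\log T)}$ in total variation of its law under independent uniform labels.

A *subspace learner* attaches a subspace of $\mathbb F^N$ to each state. Along every run these subspaces satisfy $U_0=0$ and $U_t\subset U_{t-1}+\langle a_t\rangle$. It *determines* $x$ when $\dim U_T=n$. This model includes the affine branching programs of [10].

**Theorem 2.3 (Exact tradeoff for subspace learners).** Fix $0<\tau<1$ and let $T=\lfloor2^{\tau n}\rfloor$. If $\mu<(1-\tau)^2/4$, every subspace learner with $\mu n^2$ bits determines $x$ with probability $2^{-\Omega(n)}$. If $\mu>(1-\tau)^2/4$, some such learner determines $x$ with probability tending to one.

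A learner with $M$ qubits has a Hilbert space of dimension at most $2^M$. Each classical sample selects a quantum channel, which may depend on the time. A final measurement gives the output. This includes the classical model.

**Theorem 2.4 (Exponential horizon).** Fix $\mu<1/6$. There is $c_1>0$ such that, for all large $n$, a learner with at most $\mu n^2$ qubits and $2^{c_1n}$ samples recovers $x$ with probability at most $2^{-c_1n}$.

### 2.3 The elimination endpoint

**Lemma 2.5 (Elimination).** For $k\le n$, a subspace learner with
$$\max_{j\le k}j(n+1-j)+\lceil\log(n+1)\rceil$$
bits holds $k$ independent equations after $3n$ samples, with probability $1-2^{-\Omega(n)}$.

*Proof.* This is the standard algorithm [10, Remark 1.1]. Store $j$ augmented rows whose first $j$ columns form an identity matrix. Reduce each new sample by these rows. Its next coefficient is a fresh uniform bit. If that bit is one, keep the row and clear the corresponding column. Stop at $j=k$. The failure probability is at most that of fewer than $n$ heads in $3n$ fair tosses. ∎

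## 3 Evasive subspaces

### 3.1 A polynomial invariant

Identify a vector of $\mathbb F^N$ with a linear form in $\mathbb F[z_1,\dots,z_N]$. Let $I_U$ be the ideal generated by the forms in $U$. Polynomials here are formal: we do not impose $z_j^2=z_j$.

Call a random subspace $U$ **$\lambda$-evasive** if
$$\mathbb P\{P\in I_U\}\le\lambda\deg P\quad\text{for every nonzero polynomial }P.$$

**Lemma 3.1 (Evasion).** The zero subspace is $0$-evasive, and mixtures of $\lambda$-evasive laws are $\lambda$-evasive. If $U$ is $\lambda$-evasive and $1\le r\le N$, the following hold.

(a) Every random subspace of $U$, however chosen, is $\lambda$-evasive.

(b) If $\dim U\le r$ and $\mathbb P\{a=\xi\mid U\}\le\theta$ for all $\xi$, then $U+\langle a\rangle$ is $(\lambda+2^r\theta)$-evasive.

(c) For every family $\mathcal E$ of $r$-dimensional subspaces,
$$\mathbb P\{U\in\mathcal E\}\le\lambda N|\mathcal E|^{1/r}.$$

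*Proof.* The opening assertions are immediate. Part (a) holds because $U'\subset U$ implies $I_{U'}\subset I_U$.

For (b), suppose $P\notin I_U$. The quotient $\mathbb F[z]/I_U$ is a polynomial ring, in which $P$ has a nonzero image of degree at most $\deg P$. Membership $P\in I_{U+\langle a\rangle}$ means that the image of $a$ divides this image. By unique factorization, at most $\deg P$ classes modulo $U$ do so. Each class has conditional probability at most $2^r\theta$.

For (c), assume $\mathcal E$ is nonempty and put $d=\lfloor N|\mathcal E|^{1/r}\rfloor$. Polynomials of degree at most $d$ form a space of dimension $\binom{N+d}{N}$. Membership in one ideal $I_W$, with $W\in\mathcal E$, imposes $\binom{N-r+d}{N-r}$ linear conditions. The ratio of these two numbers is
$$\prod_{j=N-r+1}^N(1+d/j)\ge(1+d/N)^r>|\mathcal E|.$$
Thus one nonzero polynomial of degree at most $d$ lies in every $I_W$. Apply the definition of evasion to it. ∎

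*Proof of Theorem 2.3.* Put $r=\lfloor(1-\tau)n/2\rfloor$, and freeze the learner's subspace when its dimension first equals $r$. Given the past, each sample has point probabilities at most $2^{-n}$. By Lemma 3.1(a) and (b), the final frozen subspace is $T2^{r-n}$-evasive.

At most $T2^M$ subspaces of dimension $r$ label states. By (c), the probability of reaching dimension $r$ is at most
$$T2^{r-n}N(T2^M)^{1/r}=2^{-\frac{(1-\tau)^2-4\mu}{2(1-\tau)}n+O(\log n)}.$$
This proves the lower bound.

The upper bound is Raz's filtering argument. Choose $0<\tau'<\tau$ with $\mu>(1-\tau')^2/4$. Cover the coordinates by a bounded number of sets of size $\lceil(1-\tau')n\rceil$. Solve for each set in turn by Lemma 2.5, using only samples whose coefficients vanish outside it. A sample qualifies with probability at least $2^{-\tau'n}$, so $T$ samples suffice with probability tending to one. Keeping the solved coordinates costs $O(n)$ further bits. ∎

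### 3.2 Thinning a random subspace

The next lemma restricts a random subspace to a small family while nearly preserving the probability that it contains each vector.

**Lemma 3.2 (Thinning).** Let $\nu$ be a positive measure of mass $w$ on subspaces of $\mathbb F^N$, and let $0<\eta<1$. There is a map $\pi$ with $\pi(U)\subset U$ such that
$$\nu\{U:\xi\in U\setminus\pi(U)\}\le2\eta w\qquad(\xi\in\mathbb F^N).$$
For each $r\ge1$, the map takes at most $\eta^{-r-1}$ values of dimension $r$.

*Proof.* Let $\mathcal R$ be the set of subspaces not yet assigned. If $\nu(\mathcal R)\le\eta w$, assign them all to zero and stop. Otherwise choose $W$ maximal under inclusion subject to
$$\nu\{U\in\mathcal R:U\supset W\}\ge\eta^{\dim W}\nu(\mathcal R).$$
The zero subspace qualifies, so a choice exists. Assign this class to $W$ and repeat. Each round removes a nonempty class, so the procedure ends.

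By maximality, a vector outside $W$ belongs to at most an $\eta$ fraction of the class. The last remainder contributes at most $\eta w$. Finally, a class with $\dim W=r$ has mass at least $\eta^{r+1}w$. ∎

## 4 Fourier comparison with a subspace process

### 4.1 Parameters and starting laws

Fix $\mu$ and $\alpha$ as in Theorem 2.1. Decreasing $\alpha$ strengthens the conclusion, so assume $\alpha<1/2$. Choose $\beta\in(\rho(\mu),\alpha)$. Since $\beta+\mu/\beta<1$, there is $0<c\le1/100$ with
$$c<\alpha-\beta,\qquad 2\alpha+8c<1,\qquad \beta+\frac{\mu+3c}{\beta}+5c<1.$$
For an integer $1\le L\le cN^{1/3}$, put
$$r=\lfloor\beta N\rfloor,\quad \ell=\alpha n,\quad \eta=2^{-cN},\quad \kappa=2^{r+3cN-N},\quad i=\lfloor cN/L\rfloor.$$
For all large $N$, uniformly in $L$, the three conditions on $c$ give
$$2^{r-\ell}\le\eta,\tag{2}$$
$$(2^{\ell+1}\eta^{-2})^2\,2^{3cN-N}\le\eta,\tag{3}$$
$$2^L\kappa N\big(2^{M+3cN^2}\eta^{-r-1}\big)^{1/r}\le\eta.\tag{4}$$
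In particular, $\kappa\le\eta$.

The induction needs runs that begin with some knowledge of the signal. A **start of type $(J,\lambda)$** is a random triple $(K,U,V_0)$ in which

- $U$ is $\lambda$-evasive and $\dim U<r$;
- $K$ is a $J$-tuple of vectors in $U^\perp$;
- $V_0$ is a state of the learner.

The three may depend on each other arbitrarily. Write $K^\perp$ for the common annihilator of the entries of $K$.

In the **real run**, draw $S\sim\sigma_U$ given the start. Then supply independent uniform samples from $K^\perp\cap S^\perp$, producing states $V_t$. In the **null run**, supply independent uniform samples from $K^\perp$, producing states $\bar V_t$.

For $0\le q\le L$, call the start **$q$-admissible** if
$$J\le3i(L-q),\qquad \lambda\le(2^L-2^q)\kappa.$$
In particular, $J\le3cN$. Define
$$p_q=\sup\mathbb P\{S\in A(K,V_t)\}.$$
The supremum is over learners with $M$ bits, $q$-admissible starts, times $t\le2^q$, and lists $A(k,v)\subset\mathbb F^N$ of size at most $2^{N-\ell}$.

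**Lemma 4.1 (One sample).** We have $p_0\le\eta$.

*Proof.* Given the start, the law of $(S,a_1)$ has density at most $2^{r-1}\cdot2$ relative to uniform measure on $\mathbb F^N\times K^\perp$. Under that product measure, $S$ is uniform and independent of the states at times zero and one. The list probability is therefore at most $2^{r-\ell}$. Use (2). ∎

### 4.2 Propagation of linear biases

For a real run, let
$$P_t^{k,v}(s)=\mathbb P\{K=k,\ V_t=v,\ S=s\}.$$
For a family $d=(d^{k,v})$ of functions, write $\|d\|=\sum_{k,v}\|d^{k,v}\|_*$.

**Proposition 4.2 (Fourier comparison).** Consider a $q$-admissible start of type $(J,\lambda)$. One can attach subspaces $U_t\subset K^\perp$ to the null run, for $t\le2^q$, with the following properties. Each $U_t$ has dimension less than $r$ and is $(\lambda+t\kappa)$-evasive. The measures
$$\bar P_t^{k,v}=\mathbb E\big[\mathbf 1\{K=k,\ \bar V_t=v\}\,\sigma_{U_t}\big]$$
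satisfy
$$\|P_t-\bar P_t\|\le t(p_q+9\eta).\tag{5}$$

*Proof.* Start with $U_0=U$, so that $P_0=\bar P_0$.

*The subspace process.* Given $U_t$ and the next null sample $a$, put $U^+=U_t+\langle a\rangle$. For every $(k,v)$, apply Lemma 3.2 to the measure
$$\mathbb P\{K=k,\ \bar V_{t+1}=v,\ U^+\in\cdot\,\},$$
and thin $U^+$ by the resulting map. If the thinned space has dimension less than $r$, call it $U_{t+1}$. Otherwise *reset* by putting $U_{t+1}=0$.

Given $K$, the sample $a$ is independent of the past, and $|K^\perp|\ge2^{N-3cN}$. Lemma 3.1 shows that the thinned space and $U_{t+1}$ are $(\lambda+(t+1)\kappa)$-evasive. This parameter is at most $2^L\kappa$.

There are at most $2^{M+3cN^2}$ pairs $(k,v)$, and each contributes at most $\eta^{-r-1}$ spaces of dimension $r$. By Lemma 3.1(c) and (4), a reset has probability at most $\eta$.

*A common linear update.* Define
$$(\mathcal Ld)^{k,v'}(s)=\sum_v\mathbb E_{a\in k^\perp}\,\Phi_{t+1}(v'\mid v,a)\big(1+(-1)^{a\cdot s}\big)d^{k,v}(s).$$
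For $s\notin\operatorname{span}k$, the factor $1+(-1)^{a\cdot s}$ is the density of a real sample relative to a null sample. For $s\in\operatorname{span}k$, it is twice that density. Hence
$$\|P_{t+1}-\mathcal LP_t\|\le\mathbb P\{S\in\operatorname{span}K\}\le\kappa.\tag{6}$$

Likewise, $(1+(-1)^{a\cdot s})\sigma_{U_t}(s)$ equals $\sigma_{U^+}(s)$ unless $a\in U_t$, when it is twice as large. That exception has probability at most $\kappa$. Since $\widehat{\sigma_U}=\mathbf 1_U$, thinning changes the family by at most $2\eta$ in our norm. Resetting changes it by at most $\eta$. Thus
$$\|\bar P_{t+1}-\mathcal L\bar P_t\|\le\kappa+3\eta.\tag{7}$$

*Growth of the difference.* Put $d=P_t-\bar P_t$. Because the kernels sum to one,
$$\|\mathcal Ld\|\le\sum_{k,v}\mathbb E_{a\in k^\perp}\max_\xi\big|\widehat{d^{k,v}}(\xi)+\widehat{d^{k,v}}(\xi+a)\big|.\tag{8}$$
Fix $(k,v)$. Let $w$ and $\bar w$ be the masses of $P_t^{k,v}$ and $\bar P_t^{k,v}$. Define
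$$A(k,v)=\{s:P_t^{k,v}(s)>2^{\ell-N}w\},\qquad b=P_t^{k,v}(A(k,v)).$$
These lists have size at most $2^{N-\ell}$, so the numbers $b$ sum to at most $p_q$.

By Parseval, the restriction of $P_t^{k,v}$ to the complement of $A(k,v)$ has at most $2^\ell\eta^{-2}$ Fourier coefficients exceeding $\eta w$ in absolute value. The coefficients of $\bar P_t^{k,v}$ are nonnegative and sum to at most $2^r\bar w$. At most $2^r\eta^{-1}$ of them exceed $\eta\bar w$. Therefore, outside a set $\Sigma$ of size at most $2^{\ell+1}\eta^{-2}$,
$$|\widehat{d^{k,v}}(\xi)|\le b+\eta(w+\bar w).$$

If $a\notin\Sigma+\Sigma$, this bound applies to at least one of $\xi$ and $\xi+a$, for every $\xi$. By (3), the event $a\in\Sigma+\Sigma$ has probability at most $\eta$. On that event, bound one of the two coefficients by $w+\bar w$. The summand in (8) is consequently at most
$$\|d^{k,v}\|_*+b+2\eta(w+\bar w).$$
Summing gives $\|\mathcal Ld\|\le\|d\|+p_q+4\eta$. Together with (6), (7), and $\kappa\le\eta$, this proves (5) by induction. ∎

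## 5 Positive domination by subspace measures

Small Fourier distance does not by itself control the probability of an arbitrary event. It does give such control, after a convolution, when the signal belongs to a long tuple with linear symmetry. We prove this first and then construct the tuple.

### 5.1 From Fourier tests to a dominating measure

Let $1\le i\le N$, and set
$$m=3i,\qquad \Lambda=2^{11}N^6\,2^{8N/i}.$$
Let $(\Omega,S_1,\dots,S_m)$ take finitely many values, with $S_j\in\mathbb F^N$. Assume that its law is unchanged when the tuple is transformed by any element of $\mathrm{GL}_m(\mathbb F)$.

Write $R_j$ for the law of $(\Omega,S_1,\dots,S_j)$. For $j<m$ and $z=(\omega,s_1,\dots,s_j)$, let $f_z$ be the conditional law of $S_{j+1}$ given $z$. If $R_j(z)=0$, take any probability measure for $f_z$.

**Lemma 5.1 (Domination under linear symmetry).** Suppose that, for each $j<m$, a probability measure $\bar R_j$ on pairs $(z,s)$ satisfies
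$$\sum_z\|R_j(z)f_z-\bar R_j(z,\cdot)\|_*\le\Delta.\tag{9}$$
Define probability measures
$$G_j(\omega,s)=\sum_{s_1,\dots,s_j}\big(f_z*\bar R_j(z,\cdot)\big)(s),$$
and let $G$ be their average over $i\le j\le3i-2$. For every set $B$ of pairs $(\omega,s)$,
$$R_1(B)\le\Lambda\big(G(B)+\Delta+2^{-i/2}\big).$$

*Proof.* Put $y=4N/i+1$ and $\gamma=1/(9iN)$. Call $(z,s,s')$ *good at depth $j$* if
$$R_{j+2}(z,s,s')\le2^yR_j(z)\sqrt{f_z(s)f_z(s')}\,f_z(s+s').\tag{10}$$
Let $\Pi_j$ be the $R_{j+2}$-probability that $(\omega,s)\in B$ and the triple is good. We bound $\sum_{j=i}^{3i-2}\Pi_j$ from both sides.

*Choosing a depth.* Fix an outcome of positive probability, and view its tuple as a linear map $\mathbf S:\mathbb F^m\to\mathbb F^N$. For a subspace $E\le\mathbb F^m$ with basis $e_1,\dots,e_j$, put
$$H(E)=-\log R_j(\omega,\mathbf Se_1,\dots,\mathbf Se_j).$$
By symmetry, this is finite, independent of the basis, and increasing in $E$.

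Given $\omega$, there are at most $2^{mN}$ tuples. Outside an event of probability at most $2^{-N}$, we therefore have
$$H(\mathbb F^m)-H(0)\le(m+1)N\le4iN.\tag{11}$$
Assume (11). Let $H_j$ be the average of $H$ over $j$-dimensional subspaces, and put $g_j=H_{j+1}-H_j\ge0$.

Some $j_0\in[i,2i-1]$ has $g_{j_0}\le4N$. The $i$ differences $g_j-g_{j+1}$, for $j_0\le j<j_0+i$, sum to at most $4N$. Hence some $j\in[i,3i-2]$ satisfies
$$g_j-g_{j+1}\le4N/i=y-1.$$

Choose a uniformly random linearly independent tuple $e_1,\dots,e_j,e,e'$ in $\mathbb F^m$. Let $E$ be the span of its first $j$ entries. Write $E+e$ for $E+\langle e\rangle$, and let $E^+=E+\langle e,e'\rangle$. Define
$$X=\tfrac12H(E+e)+\tfrac12H(E+e')+H\big(E+(e+e')\big)-H(E)-H(E^+).$$
The image of this tuple under $\mathbf S$ is good exactly when $X\le y$.

The mean of $X$ is $g_j-g_{j+1}\le y-1$. Monotonicity and (11) give $X\ge-4iN$. Markov's inequality for $X+4iN$ yields
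$$\mathbb P\{X\le y\}\ge\frac1{y+4iN}\ge\gamma.$$

*Retaining the event $B$.* Keep the outcome fixed. Let $b$ be the fraction of nonzero $u\in\mathbb F^m$ with $(\omega,\mathbf Su)\in B$. Let $Y$ be the corresponding fraction in the coset $\{e+u:u\in E\}$.

Index this coset by coordinates in the basis $e_1,\dots,e_j$. Each of its $2^j$ points is a uniform nonzero vector. Each pair of its points is a uniform pair of distinct nonzero vectors. Thus $\mathbb EY=b$ and $\operatorname{Var}Y\le2^{-j}$.

Adding a uniform element of $E$ to $e$ changes neither $X$ nor the law of the tuple. Consequently
$$\mathbb P\{(\omega,\mathbf Se)\in B,\ X\le y\}=\mathbb E[Y\mathbf 1\{X\le y\}]\ge\gamma b-2^{-i/2}.$$

Now sum over all depths and average over outcomes. The mean of $b$ is $R_1(B)$. At each fixed depth, the transformed tuple has law $R_{j+2}$. Since $2^{-N}\le2^{-i/2}$,
$$\sum_j\Pi_j\ge\gamma R_1(B)-2^{1-i/2}.\tag{12}$$

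*Using the Fourier comparison.* Write $B_\omega=\{s:(\omega,s)\in B\}$. By (10),
$$2^{-y}\Pi_j\le\sum_z\sum_{s\in B_\omega}\sum_{s'}\sqrt{f_z(s)f_z(s')}\;R_j(z)f_z(s+s').$$
The function $\sqrt{f_z}$ has $\ell_2$ norm one. By (1) and (9), replacing $R_j(z)f_z(s+s')$ with $\bar R_j(z,s+s')$ costs at most $\Delta$.

Put $\epsilon=\gamma2^{-y}/(2i)$ and use
$$\sqrt{f_z(s)f_z(s')}\le\frac\epsilon2f_z(s)+\frac1{2\epsilon}f_z(s').$$
The zero coefficient in (9) shows that
$$\sum_z\|\bar R_j(z,\cdot)\|_1\,f_z(B_\omega)\le R_1(B)+\Delta.$$
The terms containing $f_z(s')$ sum to $G_j(B)/(2\epsilon)$. Hence
$$\Pi_j\le2^y\Big(\frac\epsilon2R_1(B)+\frac{G_j(B)}{2\epsilon}+2\Delta\Big).$$

There are fewer than $2i$ depths, so the first terms total at most $\gamma R_1(B)/2$. Comparing with (12) gives
$$R_1(B)\le\frac{4i^24^y}{\gamma^2}G(B)+\frac{8i2^y}{\gamma}\Delta+\frac4\gamma2^{-i/2}.$$
The largest coefficient is the first. It equals $1296\,i^4N^22^{8N/i}$, which is at most $\Lambda$. ∎

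### 5.2 Several signals on one stream

Return to the parameters of Section 4.

**Proposition 5.2 (Domination by a new start).** Let $q<L$, and consider a $(q+1)$-admissible start. In its real run, the law of $(K,V_{2^q},S)$ is at most
$$2\Lambda\,\operatorname{Law}(K',V_0',S')+\mathsf e.$$
Here $(K',U',V_0')$ is a $q$-admissible start, $S'\sim\sigma_{U'}$, and $\mathsf e$ is a positive measure of mass at most
$$\Lambda\big(6i\,2^q(p_q+9\eta)+2^{-i/2}\big).\tag{13}$$

*Proof.* Let the start have type $(J,\lambda)$. Put $t=2^q$ and $\delta=t(p_q+9\eta)$.

For $0\le j\le m=3i$, consider the following experiment. Given the start, draw $S_1,\dots,S_j$ independently from $\sigma_U$. Run the learner for $t$ steps on independent uniform samples annihilating $K,S_1,\dots,S_j$. Let $\Omega$ be the pair consisting of $K$ and the resulting state, and let $Q_j$ be the law of $(\Omega,S_1,\dots,S_j)$.

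The measure to be dominated is $Q_1$. The law $Q_m$ is $\mathrm{GL}_m(\mathbb F)$-invariant, because the signals are independent and uniform in a subspace and the sample law depends only on their span and $K$. Take $R_j$ to be its marginals.

For $j<m$, append $S_1,\dots,S_j$ to $K$. This gives a $q$-admissible start. Its real run has law $Q_{j+1}$, and its null run has law $Q_j$. Let $\bar R_j$ be the subspace mixture supplied for this start by Proposition 4.2.

The zero coefficient in (5) shows that $Q_j$ is within $\delta$, in $\ell_1$, of the marginal of $Q_{j+1}$. Hence
$$\|R_j-Q_j\|_1\le(m-j)\delta.$$
Combining this with (5) proves (9) with $\Delta=m\delta$. Lemma 5.1 now gives, for every $B$,
$$Q_1(B)\le\Lambda\big(G(B)+2m\delta+2^{-i/2}\big).\tag{14}$$

It remains to identify $G$. To sample $G_j$, perform the annotated null run for the enlarged start, obtaining $z$ and $U_t$. Draw $s'\sim f_z$, and then draw $s$ uniformly from $s'+U_t^\perp$.

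Put $U'=U_t\cap(s')^\perp$. Then $(U')^\perp=U_t^\perp+\langle s'\rangle$, so the conditional law of $s$ is at most $2\sigma_{U'}$. The space $U'$ annihilates $K$ and has dimension less than $r$. By Lemma 3.1(a), it is $(\lambda+t\kappa)$-evasive, and
$$\lambda+t\kappa\le(2^L-2^q)\kappa.$$
Thus $(K,U',\bar V_t)$ is a $q$-admissible start. So is the mixture of these starts over $j$.

Finally, apply (14) to the set where $Q_1>\Lambda G$. The positive part of $Q_1-\Lambda G$ has mass at most (13). ∎

### 5.3 Doubling the horizon

*Proof of Theorem 2.1.* Consider an experiment counted by $p_{q+1}$. If it ends by time $2^q$, its success probability is at most $p_q$.

Otherwise, its continuation after time $2^q$ succeeds with a probability that depends only on $(K,V_{2^q},S)$ and lies in $[0,1]$. Integrate this function against the domination in Proposition 5.2. Under the new start, the continuation is counted by $p_q$. In both cases,
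$$p_{q+1}\le2\Lambda p_q+\Lambda\big(6i\,2^L(p_q+9\eta)+2^{-i/2}\big).$$

Put $\zeta=2^{-i/2}$ and $\Gamma=8i\,2^L\Lambda$. Since $i\le cN$, we have $9\eta\le\zeta$ for large $N$. Therefore
$$p_{q+1}+\zeta\le\Gamma(p_q+\zeta).$$
Lemma 4.1 gives $p_L\le2\zeta\Gamma^L$.

For large $N$ we have $i\ge8cN/(9L)$, so
$$\log\Gamma\le10L/c+14+7\log N.$$
The bounds $L^3\le c^3N$ and $c\le1/100$ give
$$10L^2/c\le cN/(10L)\le9i/80.$$
Also $L\log N=o(i)$ uniformly in $L$. Hence $L\log\Gamma\le i/8$, and $2p_L\le2^{-i/4}$ for large $N$.

Take $c_0=c/9$ and $L=\lceil\log T\rceil$. Then $L\le2\log T\le cN^{1/3}$. The start with empty $K$ and $U=0$ is $L$-admissible. Its signal is uniform on $\mathbb F^N$. With probability one half its last coordinate is one, and conditionally the run is the original experiment. Using the lists $A(v)\times\{1\}$ gives
$$\mathbb P\{x\in A(V_T)\}\le2p_L\le2^{-i/4}\le2^{-c_0n/\log T}.\qquad∎$$

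*Proof of Corollary 2.2.* Lemma 2.5 gives the lower bounds on information. Take $k=(\rho(\mu)-o(1))n$ below the threshold and $k=n$ above it.

For the upper bound, fix $\rho(\mu)<\alpha<1/2$. Let $f_v$ be the posterior of $x$ at a time $t\le T$. Theorem 2.1 applies at this time, since the learner may ignore later samples. Apply it to the lists
$$A(v)=\{x:f_v(x)>2^{(\alpha-1)n}\}.$$
They contain the signal with probability at most $p=2^{-c_0n/\log T}$. Thus
$$I(x;V_t)=\mathbb E\log\big(2^nf_{V_t}(x)\big)\le\alpha n+np.$$
Let $n\to\infty$ and then $\alpha\downarrow\rho(\mu)$.

For the last assertion, apply Parseval on $\mathbb F^n$ to the part of $f_v$ outside $A(v)$. For a uniform coefficient vector $\xi\in\mathbb F^n$, this gives
$$\mathbb E\,|\widehat{f_{V_t}}(\xi)|\le p+2^{-(1-\alpha)n/2}.$$
This bounds the distance of the next label from uniform, jointly with its coefficient vector and the current state. Replace the labels with uniform bits one at a time, starting from the last. The total change in the law of $V_T$ is at most $T(p+2^{-n/4})=2^{-\Omega(n/\log T)}$. ∎

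## 6 Exponentially many samples and quantum memory

The doubling argument spends dimensions at each stage, which limits its horizon. We can avoid this cost by preserving the whole continuation value when discarding equations. The price is a factor $2^{r^2/2}$ in the number of subspaces. As in [5, 10], the comparison uses a hidden linear system. Lemma 3.1 controls its dimension.

### 6.1 An operator moment estimate

In this section $\|\cdot\|$ is the operator norm. For a matrix-valued function $h$ on $\mathbb F^N$, write
$$h[U]=\mathbb E_{s\in U^\perp}h(s)=\sum_{\xi\in U}h_\xi,\qquad h_\xi=\mathbb E_{s\in\mathbb F^N}(-1)^{\xi\cdot s}h(s).$$
Fix $c>0$ and put $\eta=2^{-cN}$. Call a nonzero subspace $U$ *rigid* for $h$ if $\|h[U]\|>\|h[W]\|+\eta$ for every proper subspace $W\subset U$.

**Lemma 6.1 (Counting rigid subspaces).** Let $h$ take values in $D\times D$ Hermitian matrices with $0\preceq h(s)\preceq I$. If $N$ is large in terms of $c$, then for $1\le r\le N$ there are at most $D\,2^{r^2/2}\eta^{-7r}$ rigid subspaces of dimension $r$.

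*Proof.* Let $U$ be such a subspace. Put $\vartheta=\|h[U]\|\in(\eta,1]$ and $m=\lceil\eta^{-2}\rceil$.

Expand $h[U]^m$ into words in the matrices $h_\xi$. Group the words by the positions at which the span of their indices grows, and by the successive spans. This writes $h[U]^m$ as the sum of
$$h[W_0]^{m_0}D_1\,h[W_1]^{m_1}\cdots D_j\,h[W_j]^{m_j}.\tag{15}$$
Here $0\le j\le r$, and $W_0\subset\dots\subset W_j\subset U$ is a flag with $\dim W_k=k$. The exponents are nonnegative and sum to $m-j$, and $D_k=h[W_k]-h[W_{k-1}]$.

If $j<r$, every factor has norm at most $(1-\eta)\vartheta$. For $D_k$, this holds because it is the difference of two positive matrices obeying that bound. There are at most $2^{r^2}(m+1)^r$ such terms. Since $(1-\eta)^m\le e^{-1/\eta}$, their total norm is at most $\vartheta^m/2$ for large $N$.

For $j=r$, let $\tilde h[W]=h[W]/\|h[W]\|$, with value zero if $h[W]=0$. Put
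$$Z=\tilde h[W_0]^{m_0}D_1\cdots\tilde h[W_{r-1}]^{m_{r-1}}D_r.$$
The term (15) has norm at most $\vartheta^{m-r}\|Z\|_{\rm HS}$, where HS denotes the Hilbert–Schmidt norm. Summing over full flags of $U$ and exponents gives $\sum\|Z\|_{\rm HS}\ge\eta^r/2$. There are at most $2^{r(r+1)/2}$ full flags, so Cauchy–Schwarz yields
$$\sum\|Z\|_{\rm HS}^2\ge\frac{\eta^{2r}}{4\cdot2^{r(r+1)/2}(m+1)^r}.\tag{16}$$

Now let the flag range over all flags of length $r$ in $\mathbb F^N$. For fixed $W_{k-1}$, the matrices $D_k$ are the nonconstant Fourier coefficients of $h$ on $W_{k-1}^\perp$. Parseval gives
$$\sum_{W_k}D_k^2\preceq\mathbb E_{s\in W_{k-1}^\perp}h(s)^2\preceq I.$$
For fixed exponents, sum first over $W_r$, then over $W_{r-1}$, and so on. Each $\tilde h[W]$ is a contraction, so $\sum\|Z\|_{\rm HS}^2\le D$.

There are at most $(m+1)^r$ exponent choices, and each flag determines $U=W_r$. By (16), the number of rigid subspaces is at most
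$$4D\,2^{r(r+1)/2}(m+1)^{2r}\eta^{-2r}.$$
For large $N$, this is at most $D\,2^{r^2/2}\eta^{-7r}$. ∎

### 6.2 Backward propagation of success

*Proof of Theorem 2.4.* Choose $c>0$ with $3\mu+9c<1/2$. Put $r=\lfloor N/3\rfloor$ and assume $T\le2^{cN/2}$.

Let $h_T(x,1)$ be the final measurement operator for output $x$, and let $h_T(x,0)=0$. If $\Phi_{t,a}$ is the channel selected by sample $a$ at time $t$, define
$$h_{t-1}(s)=\mathbb E_{a\in\mathbb F^N}\big(1+(-1)^{a\cdot s}\big)\Phi_{t,a}^*(h_t(s)).$$
The adjoint channels are positive and unital, and $h_t(0)=0$. Hence $0\preceq h_t(s)\preceq I$. The success probability is at most $2\|h_0[0]\|$.

For $\dim U<r$, averaging the recursion over $U^\perp$ gives
$$\|h_{t-1}[U]\|\le\mathbb E_a\|h_t[U+\langle a\rangle]\|+2^{r-N}.\tag{17}$$
The last term accounts for $a\in U$.

Start from $U_0=0$. At time $t$, add an independent uniform vector to $U_{t-1}$, and obtain $U_t$ as follows.

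- If the enlarged space has dimension less than $r$, keep it.
- If it has dimension $r$ and is not rigid for $h_t$, pass to a proper subspace, losing at most $\eta$ in norm.
- If it has dimension $r$ and is rigid, reset to zero.

Every enlarged space is $T2^{r-N}$-evasive. By Lemmas 3.1(c) and 6.1, the probability of a reset at a given time is at most
$$T2^{r-N}N\,2^{M/r+r/2}\eta^{-7}\le2^{(3\mu-1/2+7.5c+o(1))N}\le\eta.$$

The final measurement operators sum to at most $I$, so $\|h_T[U_T]\|\le2^{r-N}$. Iterating (17) gives
$$\|h_0[0]\|\le2^{r-N}+T(2\eta+2^{r-N})\le4\cdot2^{-cN/2}.$$
The theorem follows with $c_1=c/3$. ∎

## References

[1] Manuscript on integrated projection moments, positive cap domination, and Riesz estimates for finite-memory Gaussian regression. The copy used here carries no title or author names.

[2] Z. Dvir. On the size of Kakeya sets in finite fields. *J. Amer. Math. Soc.* 22 (2009), 1093–1097.

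[3] S. Garg, P. K. Kothari, and R. Raz. Time-space tradeoffs for distinguishing distributions and applications to security of Goldreich's PRG. RANDOM 2020.

[4] S. Garg, R. Raz, and A. Tal. Extractor-based time-space lower bounds for learning. STOC 2018.

[5] Y. Hamoudi. Fast learning requires good memory, even quantum memory: a tight time-space lower bound for parity learning. arXiv:2612.45339.

[6] Q. Liu, R. Raz, and W. Zhan. Memory-sample lower bounds for learning with classical-quantum hybrid memory. STOC 2023; arXiv:2303.00209.

[7] X. Lyu, A. Tal, H. Wu, and J. Yang. Tight time-space lower bounds for constant-pass learning. FOCS 2023; arXiv:2310.08070.

[8] A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications* 19 (2008), 385–403.

[9] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.

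[10] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. FOCS 2016; *J. ACM* 66 (2019); arXiv:1602.05161.

[11] V. Sharan, A. Sidford, and G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC 2019.

[12] J. Steinhardt, G. Valiant, and S. Wager. Memory, communication, and statistical queries. COLT 2016.
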